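# Reinforcement Learning in Large Action Spaces without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online reinforcement learning with an exponentially large action set and a value class $\mathcal F$ that is $m$-dimensional in the action and arbitrary in the state. Such classes arise in cooperative multi-agent control and slate recommendation. Existing guarantees either scale with the number of actions or require more than $Q^*\in\mathcal F$, typically Bellman completeness. We give a primal-dual elimination algorithm that needs only $Q^*\in\mathcal F$ when the unknown transitions have rank $d$. It finds an $\varepsilon$-optimal policy in $\tilde O(md^3H^3\log|\mathcal F|/\varepsilon^2)$ episodes of length $H$, without any model of the transition features. We also prove that the result does not extend to low Bellman rank, even with linearly embeddable Bellman errors, or to pushforward coverability, or to generalized linear dependence on the action.

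## 1 Introduction

Many control problems have actions with a combinatorial structure. A team of agents chooses one action per agent, and a recommender chooses one item per position. The usual remedy is a value function that is linear in a few features of the action, with coefficients given by a non-linear function of the state. Examples are value decomposition networks (Sunehag et al., 2018) and SlateQ (Ie et al., 2019). In contextual bandits, this structure replaces the number of actions $|\mathcal A|$ by the number of features $m$, and realizability is the only assumption needed (Zhu et al., 2022).

The situation is less clear over a long horizon. OLIVE (Jiang et al., 2017) learns from realizability in problems of Bellman rank $d$, including MDPs with rank-$d$ transitions. It uses $\tilde O(|\mathcal A|d^2H^3\log|\mathcal F|/\varepsilon^2)$ episodes. Agarwal and Zhang (2022) remove the factor $|\mathcal A|$ when the Bellman errors are linearly embeddable, but they assume *completeness*: the class must contain the Bellman backup of each of its members. They remark that handling large action sets seems challenging without it. Completeness is restrictive here, because the backup of a wrong value function need not be linear in the action even when $Q^*$ is.

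In this paper, we determine which of the standard conditions on the dynamics allow $|\mathcal A|$ to be replaced by $m$ under realizability alone. Our algorithm, *dual span elimination*, tests the temporal consistency of each candidate against short linear combinations of the candidates. These tests need not measure the Bellman error of any single candidate. They do measure the combinations of errors in which the unknown transitions cancel, and we show that this is enough.

**Contributions:** **[1]** For rank-$d$ transitions we obtain the bound of OLIVE with $|\mathcal A|$ replaced by $md$. This removes completeness from the finite-dimensional, low-rank case of Agarwal and Zhang (2022), at rate $\varepsilon^{-2}$. For a team with an additive $Q^*$, the cost of finding a globally near-optimal policy depends on the sum of the agents' action counts instead of their product. **[2]** We show that completeness cannot be dropped from their general theorem, since $2^{\Omega(H)}$ episodes may then be needed. We also prove a lower bound of $\exp(H^{1-\eta})$ under pushforward coverability $H^\eta$, and of $2^{\Omega(H)}$ for generalized linear classes with only $O(H)$ states.

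## 2 Preliminaries

**MDP** The state set $\mathcal S$ and action set $\mathcal A$ are finite but arbitrarily large. An episode starts at a fixed $s_1$. At step $h\le H$, the learner plays $a_h$, receives $r_h\in[-1,1]$ with mean $R_h(s_h,a_h)$, and moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. For a temperature $\lambda\ge0$, the objective is
$$J(\pi)=\mathbb E^\pi\sum_{h=1}^H\big[r_h-\lambda\log(|\mathcal A|\,\pi_h(a_h|s_h))\big].$$
The case $\lambda=0$ is the ordinary return. A policy is $\varepsilon$-optimal if $J(\pi)\ge\max_{\pi'}J(\pi')-\varepsilon$.

**Softmax Temporal Consistency** For $f=(f_1,\dots,f_H)$ with $f_h:\mathcal S\times\mathcal A\to\mathbb R$, put $V^f_{H+1}=0$ and
$$V_h^f(s)=\lambda\log\Big(\frac1{|\mathcal A|}\sum_a e^{f_h(s,a)/\lambda}\Big),\qquad \pi^f_h(a|s)\propto e^{f_h(s,a)/\lambda}.$$
When $\lambda=0$, these denote the maximum and a greedy policy. The optimal functions satisfy $Q^*_h=R_h+P_hV^*_{h+1}$ with $V^*=V^{Q^*}$, and $\max_\pi J(\pi)=V_1^*(s_1)$. Define the residual and the Bellman error by
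$$\delta_h^f=f_h(s_h,a_h)-r_h-V^f_{h+1}(s_{h+1}),\qquad \mathcal E_h^f=f_h-R_h-P_hV^f_{h+1}.$$

**Proposition 1** (Nachum et al., 2017; Jiang et al., 2017). *We have $\mathcal E_h^{Q^*}\equiv0$, and for every $f$,*
$$V_1^f(s_1)-J(\pi^f)=\sum_{h=1}^H\mathbb E^{\pi^f}\mathcal E_h^f(s_h,a_h).\tag{1}$$

To see (1), note that $f_h=V_h^f+\lambda\log(|\mathcal A|\pi_h^f)$ on the support of $\pi_h^f$, so the residuals telescope.

The notation $\tilde O$ hides factors polylogarithmic in the expression it encloses.

## 3 Dual Span Elimination

The learner is given a finite class $\mathcal F$. For each step and state, let
$$\mathcal L_h(s)=\operatorname{span}\{f_h(s,\cdot)-f'_h(s,\cdot):f,f'\in\mathcal F\}.$$
The *action dimension* of $\mathcal F$ is $\max_{h,s}\dim\mathcal L_h(s)$. It is at most $m$ when $f_h(s,a)=\langle\phi(s,a),\theta_h^f(s)\rangle$ with $\phi(s,a)\in\mathbb R^m$, however $\theta_h^f$ depends on $s$.

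If the action dimension is at most $m$, the theorem of Kiefer and Wolfowitz (1960) gives a distribution $\rho_h(\cdot|s)$, determined by $\mathcal F$, such that
$$\max_a g(a)^2\le m\,\mathbb E_{a\sim\rho_h(\cdot|s)}\,g(a)^2\qquad\text{for all }g\in\mathcal L_h(s).\tag{2}$$

### 3.1 Temporal Consistency in a Large Action Space

Subtracting the Bellman equation for $Q^*$ gives
$$\mathcal E^f_h=(f_h-Q_h^*)-P_h\big(V^f_{h+1}-V^*_{h+1}\big).\tag{3}$$
At each state, the first term belongs to $\mathcal L_h(s)$, so (2) extrapolates it from $\rho_h$ to every action. The second term can depend on the action arbitrarily. It may vanish on the support of $\rho_h$ and be large at the action that $\pi^f$ plays. Treating it as a regression error loses a factor $\sqrt m$ at each of the $H$ steps.

If $P_h$ has rank $d$, however, the second terms of all candidates lie in one unknown $d$-dimensional space. Among any $d+1$ candidates, some linear combination cancels them. That combination of Bellman errors equals a linear combination of the candidates and $Q^*$.

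### 3.2 Primal-Dual Formulation

For a buffer $\mathcal B_h$ of step-$h$ transitions, we use the dual form of the squared consistency error (Dai et al., 2018):
$$L_h(f)=\max_{\nu\in\mathcal N_h}\ \sum_{\mathcal B_h}\big[2\nu(s_h,a_h)\,\delta_h^f-\nu(s_h,a_h)^2\big].\tag{4}$$
The usual analysis requires the dual class to contain $\mathcal E_h^f$, which is a completeness assumption. We instead take
$$\mathcal N_h=\Big\{\sum_{j=1}^{D+2}c_jf^{(j)}_h:\ f^{(j)}\in\mathcal F,\ \|c\|_1\le1\Big\},\qquad D=\tilde O(d).$$
Up to scale, this class contains the cancelling combinations of Section 3.1, although the learner does not know which they are.

### 3.3 Dual span elimination algorithm

Fix an accuracy $\varepsilon$ and a failure probability $\zeta$. For a batch size $n$, set
$$D=\lceil4d\log_2(2n^2)\rceil,\qquad K=2DH+1,$$
$$\beta=18+49(D+3)\log\frac{4(D+2)KnH|\mathcal F|}{\zeta},\qquad \xi=\sqrt{\beta/n}.$$
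Choose the smallest $n$ with
$$n\ge576\,mDH^2\beta/\varepsilon^2.\tag{5}$$
Then $n=\tilde O(md^2H^2\log(|\mathcal F|/\zeta)/\varepsilon^2)$.

> **Algorithm 1: Dual span elimination**
>
> Start with $\mathcal F_1=\mathcal F$ and empty buffers. For $k=1,\dots,K$:
>
> 1. **Select.** Take $f^k\in\arg\max_{f\in\mathcal F_k}V_1^f(s_1)$ and $\pi^k=\pi^{f^k}$.
> 2. **Evaluate.** Run $\pi^k$ for $n$ episodes. Let $\hat e_h^k(f)$ be the average of $\delta_h^f$ over them. If $\hat e_h^k(f^k)\le\varepsilon/(2H)$ for all $h$, return $\pi^k$. Otherwise, let $h_k$ be a step where this fails.
> 3. **Explore.** Run $n$ episodes that follow $\pi^k$ before step $h_k$ and use $\rho_{h_k}$ at that step. Add their step-$h_k$ transitions to $\mathcal B_{h_k}$.
> 4. **Eliminate.** Set $\mathcal F_{k+1}=\{f\in\mathcal F_k:\ |\hat e^k_{h_k}(f)|\le\xi,\ L_{h_k}(f)\le\beta\}$.
>
> If the class becomes empty or the loop ends, return any policy.

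**Remarks on Algorithm 1.** **(1)** Optimistic selection and elimination by average error follow OLIVE. The dual test replaces its importance weights. **(2)** The algorithm needs an upper bound $d$ on the rank but never estimates a factorization. **(3)** Like OLIVE, it searches over $\mathcal F$. We make no claim of computational efficiency.

## 4 Theoretical Result

**Assumption 1.** i) $Q^*\in\mathcal F$, and all members of $\mathcal F$ take values in $[-1,1]$. ii) The action dimension is at most $m$, where $m\ge1$. iii) Each matrix $(P_h(s'|s,a))_{(s,a),s'}$ has rank at most $d$.

**Theorem 1.** *Let Assumption 1 hold, with $\lambda\ge0$ and $\varepsilon,\zeta\in(0,1/2]$. With probability at least $1-\zeta$, Algorithm 1 returns an $\varepsilon$-optimal policy. The number of episodes is at most*
$$2Kn=\tilde O\Big(\frac{m\,d^3H^3\log(|\mathcal F|/\zeta)}{\varepsilon^2}\Big).$$

**Remarks:** **(1)** Agarwal and Zhang (2022) assume a bound on the *embedding dimension*
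$$d_{\rm e}=\max_{h,s}\dim\operatorname{span}\{\mathcal E^f_h(s,\cdot):f\in\mathcal F\}.$$
For rank-$d$ transitions, (3) bounds the action dimension by $d_{\rm e}+d$. Theorem 1 therefore applies with neither completeness nor knowledge of the embedding. Their rate under completeness is $\varepsilon^{-4}$, or $\varepsilon^{-2}$ when the embedding is known.

**(2)** Let $\mathcal A=\prod_i\mathcal A^i$, and suppose every $f_h(s,\cdot)$ is a sum of functions of single agents' actions. Then we can take $m=1+\sum_i(|\mathcal A^i|-1)$. For $\lambda>0$, this covers any problem whose optimal policy is a product, through the parametrization $f=V+\lambda\sum_i\log(|\mathcal A^i|\pi^i)$ of Qu et al. (2019). Neither the rewards nor the transitions need to decompose across agents.

**(3)** We do not claim that the powers of $d$ and $H$ are optimal.

We next ask whether Assumption 1 can be relaxed. Two other conditions on the dynamics are known to suffice under realizability when $|\mathcal A|$ is small.

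- The *Bellman rank* is the maximum over $h$ of the rank of the matrix $(f',f)\mapsto\mathbb E^{\pi^{f'}}\mathcal E_h^f(s_h,\pi_h^f(s_h))$ (Jiang et al., 2017).
- *Pushforward coverability* $C$ means that there are distributions $\mu_h$ with $P_h(s'|s,a)\le C\mu_h(s')$ for all $s,a,s'$. With a simulator, it gives sample complexity polynomial in $C$, $|\mathcal A|$, $H$, $\log|\mathcal F|$ and $1/\varepsilon$ (Mhammedi et al., 2024).

A simulator returns a reward and a next state for any requested $(h,s,a)$. Call $\mathcal F$ *linear in $m$ features* if $f_h(s,a)=\langle\phi(s,a),\theta_h^f\rangle$ for a known $\phi$ with values in $\mathbb R^m$. This is stronger than having action dimension at most $m$.

**Theorem 2.** *Let $\lambda=0$, fix $\eta\in(0,1)$, and let $H$ be sufficiently large. In each case below, there are a class with $\log|\mathcal F|=O(H)$ and a family of MDPs satisfying Assumption 1(i). The stated lower bound holds for every learner that returns a $1/8$-optimal policy with probability at least $2/3$ on each MDP in the family.*

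*(a) The class is linear in $O(H)$ features, the Bellman rank is $1$, and the embedding dimension is $O(H)$. The learner needs $2^{\Omega(H)}$ episodes.*

*(b) The class is linear in $H^{O_\eta(1)}$ features, the Bellman rank is $1$, and the pushforward coverability is at most $H^\eta$. The learner needs $\exp(H^{1-\eta})$ samples, even with a simulator and known transitions.*

*(c) There are $O(H)$ states. Up to a known offset and scale, each $f_h$ is $\chi(\langle\phi(a),\theta^f\rangle)$, with $O(H)$ known features and a known link $\chi$ whose slopes lie in $[1,2]$. The learner needs $2^{\Omega(H)}$ samples, even with a simulator and known transitions.*

**Remarks:** **(1)** Case (a) meets the realizability, Bellman rank and embedding assumptions of Agarwal and Zhang (2022). Their completeness assumption therefore cannot simply be deleted. **(2)** With a simulator, $\tilde O(H^5m^{H+1}/\varepsilon^2)$ samples suffice for any $Q^*$ that is linear in $m$ features (Weisz et al., 2021). In case (b) this is $\exp(O_\eta(H\log H))$, so small pushforward coverability gives little improvement over having no condition on the dynamics. **(3)** In case (c), the transitions have rank $O(H)$, and the one-step problem is an easy generalized linear bandit (Russo and Van Roy, 2013). Thus the action dimension in Theorem 1 cannot be replaced by the eluder dimension.

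## 5 Related work

The closest works are Jiang et al. (2017) and Agarwal and Zhang (2022), compared above. Q-type Bellman rank and bilinear classes (Jin et al., 2021; Du et al., 2021) allow large action sets without completeness. They cover the special case of Theorem 1 in which $\mathcal F$ is linear in a fixed set of state-action features. With arbitrary dependence on the state, the Q-type rank can grow with $|\mathcal S|$ even for contextual bandits. Model-based methods for low-rank MDPs assume a class containing the transition features (Agarwal et al., 2020), as does their extension to continuous actions (Bennett et al., 2024).

For additive value functions, Wang et al. (2021) show that fitted Q-iteration can diverge. Dou et al. (2022) analyze it under a closure assumption on Bellman backups, and Tkachuk et al. (2023) assume a simulator and realizability for all policies.

The objective (4) is due to Dai et al. (2018). Qu et al. (2019) apply it to product policies and study convergence to stationary points. Zanette and Wainwright (2022) use test functions for Bellman residuals in offline learning, and Xie and Jiang (2021) obtain offline guarantees from realizability under a pushforward condition.

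Our lower bounds borrow nearly orthogonal actions and geometrically shrinking values from Weisz et al. (2021). Case (a) hides information in states that are never revisited, as in Foster et al. (2022). Case (b) uses the classical randomized hashing test for equality of strings.

## A Convergence Proof of Dual Span Elimination

### A.1 Concentration

Members of $\mathcal F$ and their value functions are bounded by $1$. Hence $|\delta_h^f|\le3$, and $|\nu|\le1$ for $\nu\in\mathcal N_h$. Write
$$e_h^k(f)=\mathbb E^{\pi^k}\mathcal E_h^f(s_h,a_h),\qquad
\langle u,u'\rangle_{h,k}=\sum_{j<k:\,h_j=h}\mathbb E_{s_h\sim\pi^j}\,\mathbb E_{a\sim\rho_h(\cdot|s_h)}\big[u(s_h,a)u'(s_h,a)\big],$$
and let $\|u\|_{h,k}^2=\langle u,u\rangle_{h,k}$.

**Lemma 1.** *With probability at least $1-\zeta$, the following hold for every round $k$ that is reached and every step $h$.*

1. *$|\hat e_h^k(f)-e_h^k(f)|\le\xi$ for all $f\in\mathcal F$.*
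2. *$Q^*$ is never eliminated.*
3. *$|\langle\mathcal E_h^f,\nu\rangle_{h,k}|\le\|\nu\|_{h,k}^2+\xi^2$ for all $f\in\mathcal F_k$ and $\nu\in\mathcal N_h$.*

*Proof.* By Hoeffding's inequality and a union bound, item 1 fails with probability at most $2KH|\mathcal F|e^{-\beta/18}\le\zeta/2$.

Fix $h,f,\nu$. Let $Z_t=2\nu\delta_h^f-\nu^2$ be evaluated at the $t$-th transition added to $\mathcal B_h$. Let $\mathbb E_t$ condition on everything before the episode that produces it. Since $|Z_t|\le7|\nu|$ and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t e^{\pm Z_t/49}\le\exp\big((\pm\mathbb E_tZ_t+\mathbb E_t\nu^2)/49\big).$$
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-2\zeta'$, every prefix of the buffer satisfies
$$\Big|\sum_t(Z_t-\mathbb E_tZ_t)\Big|\le\sum_t\mathbb E_t\nu^2+49\log(1/\zeta').$$

Round the coefficients of $\nu$ toward zero to multiples of $1/((D+2)Kn)$. This leaves at most $(3(D+2)Kn|\mathcal F|)^{D+2}$ functions and changes $\nu$ by at most $1/(Kn)$. The buffer holds at most $Kn$ transitions. Rounding therefore changes $\sum Z_t$, $\sum\mathbb E_tZ_t$ and $\sum\mathbb E_t\nu^2$ by at most $8$, $8$ and $2$, respectively. A union bound shows that, with probability at least $1-\zeta/2$,
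$$\Big|\sum_t(Z_t-\mathbb E_tZ_t)\Big|\le\sum_t\mathbb E_t\nu^2+\beta\tag{6}$$
for all $h,f,\nu$ and all prefixes.

We have $\mathbb E_tZ_t=2\mathbb E_t[\nu\mathcal E_h^f]-\mathbb E_t\nu^2$. For $f=Q^*$, (6) thus gives $\sum_tZ_t\le\beta$, and item 1 gives $|\hat e_h^k(Q^*)|\le\xi$. This proves item 2.

Item 3 is trivial if $\mathcal B_h$ is empty at the start of round $k$. Otherwise, every $f\in\mathcal F_k$ has passed the dual test on exactly that buffer. By (6),
$$2n\langle\mathcal E_h^f,\nu\rangle_{h,k}-2n\|\nu\|_{h,k}^2\le2\beta.$$
The same holds for $-\nu\in\mathcal N_h$, which proves item 3. ∎

### A.2 Bounding the number of rounds

We use two standard facts from linear algebra. The first is the barycentric spanner of Awerbuch and Kleinberg (2008). The second is a form of the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

**Lemma 2.** *There are vectors $\psi_h(s,a)\in\mathbb R^d$ of norm at most $1$ and a linear map $M_h:\mathbb R^{\mathcal S}\to\mathbb R^d$ such that, for all $v$,*
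$$\|M_hv\|_2\le\|v\|_\infty,\qquad (P_hv)(s,a)=d\,\langle\psi_h(s,a),M_hv\rangle.$$

*Proof.* Choose a basis of the row space that consists of rows of $P_h$ and has maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Let $\psi_h$ be the vector of coefficients divided by $\sqrt d$. Let $M_hv$ be the vector of means of $v$ under the basis rows, divided by $\sqrt d$. Pad with zeros if the rank is below $d$. ∎

**Lemma 3.** *Let $\alpha=n^{-2}$, and let $x_1,x_2,\dots$ be a finite sequence in the unit ball of $\mathbb R^d$. For all but at most $D$ indices $k$, there is a vector $c$ with at most $D$ nonzero entries such that*
$$\|c\|_2\le1,\qquad\Big\|x_k-\sum_{j<k}c_jx_j\Big\|_2\le\alpha.$$

*Proof.* Scan the sequence, maintaining an initially empty set $I$ and the matrix $\Sigma=\alpha^2\mathrm{Id}+\sum_{j\in I}x_jx_j^\top$. Add $k$ to $I$ if $x_k^\top\Sigma^{-1}x_k>1$.

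Each addition at least doubles $\det\Sigma$, while $\det\Sigma\le(\operatorname{tr}\Sigma/d)^d$. With $t=|I|/d$, this gives
$$2^t\le1+t/\alpha^2\le2^{1+t/2}/\alpha^2.$$
Hence $t\le4\log_2(2/\alpha)$ and $|I|\le D$.

If $k$ is not added, put $c_j=x_j^\top\Sigma^{-1}x_k$ for $j$ in the current $I$, and put $z=\alpha^2\Sigma^{-1}x_k$. Then $x_k=\sum_jc_jx_j+z$ and $\|c\|_2^2+\|z\|_2^2/\alpha^2=x_k^\top\Sigma^{-1}x_k\le1$. ∎

The main step applies Lemma 3 twice: forward in time to the state distributions, and backward in time to the value errors.

**Lemma 4.** *On the event of Lemma 1, each step $h$ is chosen as $h_k$ in at most $2D$ rounds.*

*Proof.* Suppose $h$ is chosen more than $2D$ times. The indices $j,k,l$ below range over the rounds that choose $h$. Define
$$x_k=\mathbb E^{\pi^k}\psi_{h-1}(s_{h-1},a_{h-1}),\qquad w_k=\tfrac12M_h\big(V_{h+1}^{f^k}-V^*_{h+1}\big).$$
For $h=1$, regard the start of the episode as a kernel $P_0$ with one row. Both sequences lie in the unit ball.

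Apply Lemma 3 to $(x_k)$ in increasing order and to $(w_k)$ in decreasing order. Some round $k$ is exceptional for neither, so
$$\Big\|x_k-\sum_{j<k}b_jx_j\Big\|_2\le\alpha,\qquad\Big\|w_k-\sum_{l>k}c_lw_l\Big\|_2\le\alpha.\tag{7}$$
Here $|b_j|\le1$, at most $D$ of the $c_l$ are nonzero, and $\|c\|_1\le\sqrt D$. Also, (5) implies $n\ge Kd$ and $n\ge\beta$, so
$$Kd\alpha\le1/n\le\xi^2\le1.$$

*Step 1: the transition terms cancel.* Let
$$g=(f_h^k-Q_h^*)-\sum_{l>k}c_l(f_h^l-Q_h^*).$$
By (3) and Lemma 2, $\mathcal E_h^{f^l}=f_h^l-Q_h^*-2d\langle\psi_h,w_l\rangle$ for every $l$. With (7), this gives
$$\Big\|g-\Big(\mathcal E_h^{f^k}-\sum_{l>k}c_l\mathcal E_h^{f^l}\Big)\Big\|_\infty\le2d\alpha.\tag{8}$$
Put $B=1+\sqrt D$ and $u=g/(2B)$. Since $Q^*\in\mathcal F$, the function $u$ combines at most $D+2$ members of $\mathcal F$, with total absolute weight at most $1$. Hence $u\in\mathcal N_h$. Moreover, $u(s,\cdot)\in\mathcal L_h(s)$ for every $s$.

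*Step 2: $u$ is small on the earlier rounds.* The candidates $f^l$ with $l\ge k$ all belong to $\mathcal F_k$. Pair (8) with $u$ and apply Lemma 1(3) with $\nu=u$. The measure defining $\langle\cdot,\cdot\rangle_{h,k}$ has mass at most $K$, so
$$2B\|u\|_{h,k}^2=\langle g,u\rangle_{h,k}\le B\big(\|u\|_{h,k}^2+\xi^2\big)+2Kd\alpha.$$
Since $B\ge2$, we obtain $\|u\|_{h,k}^2\le2\xi^2$.

*Step 3: $u$ is small under $\pi^k$.* Let $v(s)=\mathbb E_{a\sim\rho_h(\cdot|s)}u(s,a)^2\in[0,1]$. For every $j$ we have $\mathbb E^{\pi^j}v(s_h)=d\langle x_j,M_{h-1}v\rangle$. Using (7), $v\ge0$ and $|b_j|\le1$,
$$\mathbb E^{\pi^k}v(s_h)\le\sum_{j<k}b_j\,\mathbb E^{\pi^j}v(s_h)+d\alpha\le\|u\|_{h,k}^2+d\alpha\le3\xi^2.$$
By (2), $u(s,a)^2\le m\,v(s)$ for every action. Therefore
$$\big|\mathbb E^{\pi^k}g(s_h,a_h)\big|\le2B\sqrt{3m}\,\xi.$$

*Step 4: contradiction.* Each $f^l$ with $l>k$ passed the on-policy test of round $k$, so $|e_h^k(f^l)|\le2\xi$. Take expectations in (8) under $\pi^k$ and use Lemma 1(1):
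$$\hat e_h^k(f^k)\le\xi+2\sqrt D\,\xi+2B\sqrt{3m}\,\xi+2d\alpha\le12\sqrt{mD}\,\xi\le\frac{\varepsilon}{2H}.$$
The last inequality is (5). This contradicts $h_k=h$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 1. By Lemma 4, at most $2DH<K$ rounds fail to return, so the algorithm returns some $\pi^k$. Since $Q^*\in\mathcal F_k$, we have $V_1^*(s_1)\le V_1^{f^k}(s_1)$. By (1) and the stopping rule,
$$V_1^*(s_1)-J(\pi^k)\le\sum_he_h^k(f^k)\le H\Big(\frac{\varepsilon}{2H}+\xi\Big)\le\varepsilon.$$
Each round uses at most $2n$ episodes. ∎

## B Proof of the Lower Bounds

### B.1 A common construction

Let $X$ be a finite action set. Let $Y$ be a finite set of states, each carrying a function $y:X\to[0,1]$. Different states may carry the same function, and we write $y$ for both the state and its function.

Suppose we have distributions $p(\cdot|a)$ on $Y$, a matrix $\Lambda$ on $X\times X$, and numbers $\Lambda_0\le2$, $\kappa>1$ and $\gamma>0$ such that
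$$\mathbb E_{y\sim p(\cdot|a)}\,y(x)=\Lambda(a,x)-\gamma\mathbf 1\{a=x\},\tag{9}$$
$$\Lambda(x,x)=\Lambda_0,\qquad\Lambda_0-\Lambda(a,x)>\kappa\quad\text{for }a\ne x.\tag{10}$$
These conditions imply $0\le\Lambda\le2$ and $\gamma\le2$. Put
$$v_h=\kappa^{1-h}/4,\qquad R_h^0(y,a)=v_h\,y(a)-v_{h+1}\Lambda_0.$$

For each $x\in X$, define an MDP $\mathcal M_x$. It starts at a state carrying the zero function. From every state, action $a$ draws the next state from $p(\cdot|a)$. The rewards are
$$r_h=R_h^0(y,a)+\gamma v_{h+1}\mathbf 1\{a=x\}\quad(h<H),\qquad r_H=R_H^0(y,a)+\tfrac12\,\mathrm{Bernoulli}\big(2v_{H+1}\Lambda(a,x)\big).$$
They lie in $[-1,1]$, and the Bernoulli parameter is at most $\kappa^{-H}$. Let $\mathcal F=\{Q^x:x\in X\}$, where
$$Q_h^x(y,a)=R_h^0(y,a)+v_{h+1}\Lambda(a,x)\in[-1,1].\tag{11}$$
This class is linear in $\operatorname{rank}\Lambda+2$ features.

**Lemma 5.** *In $\mathcal M_x$, we have $Q^*=Q^x$, and the Bellman rank is at most $1$. If $x$ is uniform on $X$, a learner making $T$ simulator queries returns a $1/8$-optimal policy with probability at most*
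$$\frac{T+2}{|X|}+T\kappa^{-H}.$$

*Proof.* We have $Q_h^x(y,x)=v_hy(x)\ge0$. For $a\ne x$, (10) gives $Q_h^x(y,a)<v_h(y(a)-1)\le0$. Thus the greedy action of $Q^x$ is $x$ at every state, and its value is $v_hy(x)$. By (9), $Q^x$ satisfies the Bellman equation of $\mathcal M_x$ for $h<H$. At step $H$, it equals the mean reward. Hence $Q^*=Q^x$.

All the MDPs have the same transitions. The Bellman error of $Q^z$ in $\mathcal M_x$ is therefore the difference between the mean rewards of $\mathcal M_z$ and $\mathcal M_x$. Neither this difference nor the greedy action $z$ depends on the state. All rows of the Bellman matrix are thus equal.

Every first action other than $x$ loses at least $1/4$. A $1/8$-optimal policy must therefore play $x$ first with probability at least $1/2$.

Couple the learner's run on $\mathcal M_x$ with its run on the MDP with rewards $R^0$, which does not depend on $x$. The runs agree unless the latter queries action $x$ or a Bernoulli reward equals $1$. The latter run queries at most $T$ actions. Its output gives first-step probability at least $1/2$ to at most two actions. A union bound finishes the proof. ∎

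For cases (a) and (c), we use the following code. For words $a,x\in\{1,\dots,8\}^H$, let $G(a,x)$ be the fraction of positions where they agree. Then $G(a,x)=\langle\phi(a),\phi(x)\rangle$, where $\phi(a)\in\mathbb R^{8H}$ is the normalized one-hot encoding.

By Hoeffding's inequality, a uniform word has agreement above $1/4$ with a fixed word with probability at most $e^{-H/32}$. Hence a maximal set $X_0$ with pairwise agreement at most $1/4$ satisfies $e^{H/32}\le|X_0|\le8^H$.

### B.2 Low Bellman rank and embeddable errors: Theorem 2(a)

Take $X=X_0$, $Y=\{0,1\}^X$ and $\Lambda=2G$. Under $p(\cdot|a)$, set $y(a)=1$ and draw the other coordinates independently, with $y(z)\sim\mathrm{Bernoulli}(2G(a,z))$. Then (9) and (10) hold with $\Lambda_0=2$, $\gamma=1$ and $\kappa=4/3$.

The Bellman errors of this family contain the terms $\mathbf 1\{a=z\}$, so the embedding dimension is large. We reduce it by a change of the transitions that the learner cannot detect.

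Give each state a tag, drawn afresh and uniformly from a set of size $|X|^4$ at every transition. Prepend a step with zero reward that only draws the tag of the initial state. All candidates are zero at this step. The extra step does not affect the asymptotic claim.

For each original step and tagged state, jointly denoted by $s$, fix signs $\sigma_s(z)\in\{\pm1\}$, $z\in X$. Define $\mathcal M_{x,\sigma}$ as $\mathcal M_x$, except that from $(s,a)$ each coordinate $z\ne x$ is drawn as
$$y(z)\sim\mathrm{Bernoulli}\big((2-\sigma_s(z)\sigma_s(a))\,G(a,z)\big).$$
The coordinates remain independent. The parameter is $1$ if $z=a$ and at most $3/4$ otherwise.

*Structure.* The law of $y(x)$ is unchanged, so $Q^*=Q^x$ still holds. For $z\ne x$, substituting (11) gives
$$\mathcal E_h^{Q^z}(s,a)=v_{h+1}\big[\sigma_s(z)\sigma_s(a)G(a,z)-\mathbf 1\{a=x\}\big]\qquad(h<H),$$
$$\mathcal E_H^{Q^z}(s,a)=2v_{H+1}\big[G(a,z)-G(a,x)\big].$$
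At a fixed state, the first expression is linear in $(\sigma_s(a)\phi(a),\mathbf 1\{a=x\})$, and the second is linear in $\phi(a)$. The embedding dimension is thus at most $8H+1$, with features and coefficients of bounded norm. At the greedy action $a=z$, neither expression depends on $s$. Hence the Bellman rank is $1$.

*Indistinguishability.* Draw $x$ and all signs independently and uniformly. Consider an episodic learner that sees $T\le|X|$ transitions. Compare this experiment with one in which the signs are redrawn at every visit. The two can be coupled to agree until a tag repeats, which has probability at most $T^2/|X|^4\le|X|^{-2}$.

In the second experiment, given $\sigma_s(a)$, the signs $\sigma_s(z)$ for $z\ne a$ are independent and uniform. Averaging over them gives exactly $p(\cdot|a)$. That experiment is therefore $\mathcal M_x$ with irrelevant tags.

A $1/8$-optimal policy for $\mathcal M_{x,\sigma}$ must still play $x$ at the first original step with probability at least $1/2$, averaged over the tag. By the proof of Lemma 5, the success probability is at most
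$$\frac{T+2}{|X|}+T(3/4)^H+|X|^{-2}.$$
Thus $T=2^{\Omega(H)}$, and the number of episodes is also $2^{\Omega(H)}$. ∎

Adding the known constant $2v_{h+1}$ to each original reward $r_h$ and dividing by $3$ makes the rewards nonnegative with sum at most $1$. The bound therefore also holds, at accuracy $1/24$, under the normalization of Agarwal and Zhang (2022).

### B.3 Pushforward coverability: Theorem 2(b)

The next state will consist of a random seed, independent of the action, and a short message computed from the seed and the action. The number of possible messages then bounds the coverability.

Fix $b=2^r$ with $2/b<\eta$. Choose $\ell$ so that $N=r2^\ell\in(H/2,H]$, and let $X=\{0,1\}^N$. Put
$$\theta=1-\frac1b,\qquad\gamma=2^{-b}\theta^\ell,\qquad q=\lceil8/\gamma\rceil.$$
Since $\theta\ge4^{-1/b}$, we have $\gamma\ge2^{-b}H^{-2/b}$.

**A tree encoding.** Each $a\in X$ labels a complete $b$-ary tree of depth $\ell$, with label $a$ at the root. A label at depth $t<\ell$ has $r2^{\ell-t}$ bits. Read it as a pair $(u_0,u_1)$ in the field with $2^{r2^{\ell-t-1}}\ge b$ elements. The $i$-th child receives the label $u_0+\omega_iu_1$, where $\omega_1,\dots,\omega_b$ are fixed distinct elements of that field.

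Compare the trees of $a$ and $x$. Let $U_t(a,x)$ be the fraction of depth-$t$ nodes whose labels differ. Let $W_t(a,x)$ be the fraction of depth-$t$ nodes at which all $b$ children differ.

If a node agrees, all its children agree. If it differs, at most one child agrees, since two distinct lines meet at most once. Hence
$$bU_{t+1}=(b-1)U_t+W_t.$$
Starting from $U_0=\mathbf 1\{a\ne x\}$, we obtain
$$U_\ell=\theta^\ell\,\mathbf 1\{a\ne x\}+\sum_{t<\ell}\tau_tW_t,\qquad\tau_t=\frac{\theta^{\ell-1-t}}b,\qquad\sum_{t<\ell}\tau_t\le1.\tag{12}$$
There are $b^\ell$ leaves, each with $b$ possible labels. Thus $1-U_\ell$ is an inner product of one-hot encodings and has rank at most $b^{\ell+1}\le bH^r$.

**A second encoding.** Let $L=6qN$, and draw a uniformly random map $E:X\to\{1,\dots,q\}^L$. By the Chernoff bound, two given distinct inputs have encodings that agree in more than $2L/q$ positions with probability at most $e^{-L/(3q)}=e^{-2N}$.

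There are fewer than $4^N$ pairs. We can therefore fix $E$ whose agreement fraction $G'(a,x)$ is at most $2/q\le\gamma/4$ for all $a\ne x$. The matrix $G'$ has unit diagonal and rank at most $Lq$.

**Transitions.** Draw the seed as follows.

1. Choose a uniform position $j\le L$.
2. Independently, choose depth $t$ with probability $\tau_t$, and then a uniform node at that depth. With the remaining probability, choose no node.
3. For each child of the chosen node, draw an independent, uniformly random function from its possible labels to $\{0,1\}$.

The message of action $a$ consists of $E(a)_j$ and the $b$ hash bits of the children's labels in the tree of $a$. The bits are zero if no node was chosen. The next state is the pair of seed and message.

There are $q2^b$ messages. Let $\mu$ be the law of a seed paired with a uniform message. Then $p(\cdot|a)\le q2^b\mu$ for all $a$, so
$$C\le q2^b=O_b(H^{2/b}).$$

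Say that $x$ *raises an alarm* at a state if a node was chosen and all $b$ hash bits computed from $x$ differ from those in the message. The state carries the function
$$y(x)=\mathbf 1\{E(x)_j\text{ equals the symbol in the message}\}\cdot\mathbf 1\{x\text{ raises no alarm}\}.$$

**Verification.** Under $p(\cdot|a)$, an alarm is possible only if all children of the chosen node differ, and it then has probability $2^{-b}$. By (12), the probability of an alarm is
$$2^{-b}\sum_t\tau_tW_t(a,x)=2^{-b}U_\ell(a,x)-\gamma\mathbf 1\{a\ne x\}.$$
The two factors of $y(x)$ are independent, and $G'(x,x)=1$. Hence (9) holds with
$$\Lambda(a,x)=G'(a,x)\big(1+\gamma-2^{-b}U_\ell(a,x)\big).$$

The diagonal is $\Lambda_0=1+\gamma$. For $a\ne x$, we have $\Lambda(a,x)=\mathbb E\,y(x)\le G'(a,x)\le\gamma/4$. Thus (10) holds with $\kappa=1+\gamma/2$. As an entrywise product, $\Lambda$ has rank at most $Lq(bH^r+1)=H^{O_b(1)}$.

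By Lemma 5, success with probability $2/3$ requires
$$T=\Omega\big(\min\{2^{H/2},(1+\gamma/2)^H\}\big)=\exp\big(\Omega_b(H^{1-2/b})\big).$$
Since $2/b<\eta$, for large $H$ we have both $C\le H^\eta$ and $T\ge\exp(H^{1-\eta})$. ∎

### B.4 Generalized linear classes: Theorem 2(c)

Take $X=X_0$ and $Y=\{1,\dots,H\}\times\{1,\dots,8\}$. State $(i,c)$ carries the function $y(x)=\mathbf 1\{x_i=c\}$. Action $a$ leads to $(i,a_i)$ with $i$ uniform, so $\mathbb E\,y(x)=G(a,x)$.

Let $\chi(t)=t+\max\{t-1/4,0\}$ and $\Lambda(a,x)=\chi(G(a,x))$. Off the diagonal, $\Lambda=G\le1/4$. Hence (9) and (10) hold with $\Lambda_0=7/4$, $\gamma=3/4$ and $\kappa=4/3$.

The MDP has $8H+1$ states. By (11),
$$Q_h^x(y,a)=R_h^0(y,a)+v_{h+1}\,\chi\big(\langle\phi(a),\phi(x)\rangle\big),$$
which has the claimed form. Lemma 5 gives $T=\Omega(\min\{e^{H/32},(4/3)^H\})=2^{\Omega(H)}$. ∎
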